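# Quadratic Maximization and Semidefinite Relaxation: A Direct Proof of Exactness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the maximization of a quadratic form under constraints on the squares of the variables. Zhang proved that if the off-diagonal coefficients are nonnegative, then this problem, Nesterov's arcsine formulation of it, and its semidefinite relaxation have the same value. We derive the whole statement from one entrywise comparison. For the semidefinite relaxation the comparison is due to Kim and Kojima. We observe that it applies to all three problems at once, so that no randomized rounding, positivity theorem for the arcsine, or limit argument is needed. For completeness we also prove, by the known method, Zhang's ratio 0.87856... for positive semidefinite forms with nonpositive off-diagonal coefficients.

**Key words:** Quadratic programming, semidefinite relaxation, exactness, approximation.

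**AMS subject classification:** 90C20, 90C22, 90C26.

## 1 Introduction

Goemans and Williamson [1] approximated the maximum-cut problem by rounding a semidefinite relaxation with a random hyperplane. Nesterov [4, 5] and Ye [8] carried this technique over to more general quadratic problems. In their work an arcsine formulation $(SP)$ connects the quadratic problem $(QP)$ with its relaxation $(R)$. Zhang [9] showed that the three problems have equal values when the off-diagonal coefficients of the objective are nonnegative. Kim and Kojima [2] extended the equality between $(QP)$ and $(R)$ to non-diagonal constraints with a compatible sign pattern, and Sojoudi and Lavaei [6] developed such conditions on graphs. See [3] for a recent account.

Our aim is a simpler proof of Zhang's exactness theorem, [9, Theorem 3.1]. The original proof passes from $(R)$ to $(SP)$ by a family of linear bounds on the arcsine and a limit, and from $(SP)$ to $(QP)$ by random hyperplanes. The shortest earlier route known to us compares $(R)$ with $(QP)$ through $2\times2$ minors, as in [2]. It then needs a separate result for $(SP)$. This can be Nesterov's equality of values, proved by random hyperplanes, or the positive semidefiniteness of $\arcsin(X)$ for a correlation matrix $X$, proved by a power series and the Schur product theorem.

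We remove this separate step. Once the diagonal is fixed, the matrices arising in the three problems have the same entrywise greatest element, and that element maximizes all three objectives. The only facts used about the arcsine are $\arcsin t\le\pi/2$ and $\arcsin 1=\pi/2$.

The gain is modest, and it concerns the full three-problem statement. For the equality between $(QP)$ and $(R)$ alone, our argument is that of Kim and Kojima, and we do not improve on it. Section 4 proves Zhang's approximation theorem and the versions of both theorems with changed signs. There we rearrange the arguments of [1, 9] and claim no new idea. Zhang's results and proofs are quoted from the 1998 report, which we have not compared with the journal version. Its variants with sign restrictions on the variables are not treated here.

Our notation follows [9]. The all-one vector is $e$, the diagonal of a matrix $X$ is the vector $\operatorname{diag}(X)$, and $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$. We write $X\succeq0$ if $X$ is symmetric and positive semidefinite. Products, squares and square roots of vectors are taken entrywise, as is the arcsine of a matrix. The diagonal matrix with diagonal $d$ is denoted by $D$.

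## 2 Quadratic maximization

Let $Q=[q_{ij}]$ be a real symmetric $n\times n$ matrix, and let $\mathcal F\subseteq\Re^n$. The quadratic problem is

$$
\begin{array}{lll}
(QP)&\text{maximize}&x^TQx\\
&\text{subject to}&x^2\in\mathcal F.
\end{array}
$$

Its arcsine formulation is

$$
\begin{array}{lll}
(SP)&\text{maximize}&\frac2\pi\langle Q,D\arcsin(X)D\rangle\\
&\text{subject to}&d\ge0,\ d^2\in\mathcal F,\\
&&X\succeq0,\ \operatorname{diag}(X)=e,
\end{array}
$$

and its semidefinite relaxation is

$$
\begin{array}{lll}
(R)&\text{maximize}&\langle Q,Z\rangle\\
&\text{subject to}&\operatorname{diag}(Z)\in\mathcal F,\ Z\succeq0.
\end{array}
$$

We write $v(\cdot)$ for the supremum of a problem. We assume only that $\mathcal F$ contains a nonnegative vector, which makes all three problems feasible. In [9] the set $\mathcal F$ is closed and convex and the suprema are attained. The theorems below do not need these assumptions.

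## 3 The exactly solvable case

The main theorem and its complete proof are as follows.

**Theorem 3.1 (Zhang)** *Suppose that $q_{ij}\ge0$ whenever $i\ne j$. Then*

$$
v(QP)=v(SP)=v(R)=\sup\{d^TQd:\ d\ge0,\ d^2\in\mathcal F\}.\tag{3.1}
$$

*If $Z^*$ is optimal for $(R)$, then $\sqrt{\operatorname{diag}(Z^*)}$ is optimal for $(QP)$.*

**Proof.** Each problem maximizes $\langle Q,W\rangle$, where $W$ is, respectively,

$$
xx^T,\qquad \tfrac2\pi D\arcsin(X)D,\qquad Z.
$$

At a feasible point of any of them, $d=\sqrt{\operatorname{diag}(W)}$ satisfies $d^2\in\mathcal F$; in $(SP)$ this is the given $d$. Moreover $W_{ij}\le d_id_j$, because, respectively,

$$
x_ix_j\le|x_i||x_j|,\qquad \arcsin X_{ij}\le\tfrac\pi2,\qquad Z_{ij}^2\le Z_{ii}Z_{jj}.
$$

Hence

$$
d^TQd-\langle Q,W\rangle=\sum_{i\ne j}q_{ij}(d_id_j-W_{ij})\ge0.\tag{3.2}
$$

Conversely, for every $d\ge0$ with $d^2\in\mathcal F$, the matrix $W=dd^T$ occurs in each problem: take $x=d$, $X=ee^T$ and $Z=dd^T$. This proves (3.1). For $W=Z^*$, inequality (3.2) gives $d^TQd\ge v(R)=v(QP)$, so $d$ is optimal for $(QP)$. $\square$

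The square root is missing from the statement in [9], but it is present in the proof given there, and it is needed for feasibility. Since we never divide by $d_i$, zero diagonal entries require no separate treatment.

The theorem also displays the convexity that makes this case tractable, a fact implicit in the second-order cone relaxation of [2].

**Corollary 3.1** *If $\mathcal F$ is convex and $q_{ij}\ge0$ whenever $i\ne j$, then $(QP)$ has the same value as the concave maximization problem*

$$
\begin{array}{ll}
\text{maximize}&\displaystyle\sum_iq_{ii}y_i+\sum_{i\ne j}q_{ij}\sqrt{y_iy_j}\\
\text{subject to}&y\in\mathcal F,\ y\ge0.
\end{array}
$$

*If $y$ is optimal for this problem, then $\sqrt y$ is optimal for $(QP)$.*

**Proof.** Put $y=d^2$ in (3.1). The objective is concave because the geometric mean of two nonnegative variables is concave. $\square$

## 4 The OD nonpositive case

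When the off-diagonal (OD) entries of $Q$ are nonpositive, the inequality in (3.2) is reversed, and we use rounding instead. The Goemans–Williamson constant [1] is

$$
\alpha=\min_{0<\theta\le\pi}\frac{2\theta}{\pi(1-\cos\theta)}=0.87856\ldots.
$$

The choice $\theta=\pi$ shows that $\alpha\le1$. By definition,

$$
\frac{2\theta}{\pi}\ge\alpha(1-\cos\theta)\qquad\text{for }0\le\theta\le\pi.\tag{4.1}
$$

**Theorem 4.1 (Zhang)** *Suppose that $Q\succeq0$ and that $q_{ij}\le0$ whenever $i\ne j$. Then*

$$
v(QP)=v(SP)\ge\alpha\,v(R).
$$

We first recall the classical sign identity behind the rounding of [1].

**Lemma 4.1** *Let $u_1,\dots,u_n$ be unit vectors, and let $\theta_{ij}\in[0,\pi]$ be the angle between $u_i$ and $u_j$. There is a random vector $\sigma\in\{-1,+1\}^n$ such that, for all $i$ and $j$,*

$$
E[\sigma_i\sigma_j]=1-\frac{2\theta_{ij}}\pi=\frac2\pi\arcsin(u_i^Tu_j).
$$

**Proof.** We may assume that the ambient dimension is at least two. Let $\xi$ be a standard Gaussian vector and put $\sigma_i=\operatorname{sign}(u_i^T\xi)$, with $\operatorname{sign}(0)=1$. The projection of $\xi$ onto a plane containing $u_i$ and $u_j$ has a uniformly distributed direction. The directions giving $\sigma_i=1$ and those giving $\sigma_j=1$ form two half-circles that differ by a rotation through $\theta_{ij}$. Their symmetric difference has length $2\theta_{ij}$, so $\Pr\{\sigma_i\ne\sigma_j\}=\theta_{ij}/\pi$. This gives the first equality. The second follows from $\arcsin(\cos\theta)=\pi/2-\theta$ on $[0,\pi]$. $\square$

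**Proof of Theorem 4.1:**

A feasible point of $(QP)$ can be written as $x=d\sigma$ with $d\ge0$ and $\sigma\in\{-1,+1\}^n$. The point $(d,\sigma\sigma^T)$ is feasible for $(SP)$ and has the same objective value. Conversely, let $(d,X)$ be feasible for $(SP)$. Write $X_{ij}=u_i^Tu_j$ with unit vectors $u_i$, and take $\sigma$ from Lemma 4.1. Then $x=d\sigma$ is feasible for $(QP)$, and $E[x^TQx]$ is the objective value of $(d,X)$. Thus $v(QP)=v(SP)$, which is Nesterov's equality.

Now let $Z$ be feasible for $(R)$, and put $d=\sqrt{\operatorname{diag}(Z)}$. Then $Z$ is the Gram matrix of vectors $d_iu_i$, where each $u_i$ is a unit vector, chosen arbitrarily if $d_i=0$. So $Z_{ij}=d_id_j\cos\theta_{ij}$. Again take $x=d\sigma$ with $\sigma$ from Lemma 4.1. Since $\theta_{ii}=0$, we have

$$
\begin{aligned}
&E[x^TQx]-\alpha\langle Q,Z\rangle-(1-\alpha)\,d^TQd\\
&\qquad=\sum_{i\ne j}(-q_{ij})\,d_id_j\left[\frac{2\theta_{ij}}\pi-\alpha(1-\cos\theta_{ij})\right].
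\end{aligned}
$$

Every term on the right is nonnegative by (4.1), and $d^TQd\ge0$. Therefore $v(QP)\ge E[x^TQx]\ge\alpha\langle Q,Z\rangle$. Taking the supremum over $Z$ completes the proof. $\square$

Both theorems are unaffected by changing the signs of the variables.

**Definition 4.1** *Following [9], call $Q$ almost OD-nonnegative if some $s\in\{-1,+1\}^n$ satisfies $s_is_jq_{ij}\ge0$ for all $i\ne j$. Call $Q$ almost OD-nonpositive if some such $s$ satisfies $s_is_jq_{ij}\le0$ for all $i\ne j$.*

**Theorem 4.2 (Zhang)** *If $Q$ is almost OD-nonnegative with sign vector $s$, then $v(QP)=v(SP)=v(R)$, and every optimal solution $Z^*$ of $(R)$ gives the optimal solution $s\sqrt{\operatorname{diag}(Z^*)}$ of $(QP)$. If $Q\succeq0$ is almost OD-nonpositive, then $v(QP)=v(SP)\ge\alpha\,v(R)$.*

**Proof.** Let $S$ be the diagonal matrix with diagonal $s$. The maps

$$
x\mapsto Sx,\qquad(d,X)\mapsto(d,SXS),\qquad Z\mapsto SZS
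$$

are bijections of the three feasible sets. They turn the objectives for $Q$ into those for $SQS$; for $(SP)$ this uses that the arcsine is odd. Also, $Q\succeq0$ implies $SQS\succeq0$. Now apply Theorem 3.1 or Theorem 4.1 to $SQS$. $\square$

Data-dependent refinements of the ratio $\alpha$ are given by Xu and Zhang [7].
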